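# Loss Functions for Multi-Product Contextual Pricing with Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of $k$ products has logged the prices shown to past customers and the baskets they bought, and wants to evaluate or optimize a new pricing policy without a demand model. We determine how much data this takes when customers have arbitrary valuations, complements included, and buy at most $s$ products. With $m$ prices per product and accuracy $\varepsilon$, the sample complexity under the best logging policy is
$$m^{\Theta\left(k^{s/(s+1)}\,(\log 1/\varepsilon)^{1/(s+1)}\right)},$$
with absolute constants in the exponent. In contrast, every unbiased loss function has worst-case variance $\Omega(m^{k-1})$. The upper bound is attained by an explicit, slightly biased loss function that extrapolates from sparse random markdowns. It rests on a positivity property of independent sets in hypergraphs. The lower bound holds for every logging policy and every algorithm, in both evaluation and optimization. When products are substitutes, the exponent for evaluation falls to $\Theta(\sqrt{k(s+\log 1/\varepsilon)})$. The same loss function covers finite selling seasons with limited inventory.

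## 1 Introduction

Sellers rarely observe what customers are willing to pay. They observe the prices that were offered and the purchases that followed. Biggs, Gao and Sun (2021) showed that, for a single product, this is enough to evaluate a new pricing policy without estimating demand. They treat a purchase as a corrupted label for the valuation and invert the corruption. This yields a class of unbiased loss functions that contains the inverse propensity score (IPS) and doubly robust (DR) estimators. They leave cross-product effects, inventory and finite selling periods open.

These features change the scale of the problem. With $k$ products and $m$ prices for each, there are $m^k$ price vectors, and the one to be evaluated has typically never been tried. A markdown on one product can take sales from a second and create sales for a third. The usual response is to fit a parametric choice model, which brings back the misspecification that direct loss functions were meant to avoid.

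We ask what can be done with no such model. We assume only that each customer buys her favorite basket and that baskets contain at most $s$ products. If valuations were observed, $O(k\log m/\varepsilon^2)$ samples would suffice by Hoeffding's inequality. Any further cost comes from seeing only purchases. Our results are as follows.

- **The sample complexity.** Evaluation and optimization both take $m^{\Theta(\Gamma)}$ observations, where $\Gamma=k^{s/(s+1)}(\log 1/\varepsilon)^{1/(s+1)}$. The exponent is tight in $k$, $s$, $m$ and $\varepsilon$ simultaneously. At fixed accuracy it is of order $k^{2/3}$ for pairs and $k^{3/4}$ for triples, and it is $o(k)$ exactly when $s=o(\log k)$.
- **An optimal loss function and logging policy.** The loss is the observed revenue times a signed weight given in closed form. It needs overlap only on price vectors with few markdowns. Neither unbiased loss functions nor uniformly randomized prices can achieve a sublinear exponent.
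- **A structural lemma.** If all edges of a hypergraph have size at most $s$, the probability that a $u$-random vertex set contains no edge is a mixture of the functions $(1-u^s)^i$. This lets a single formula work for all valuations.
- **Substitutes and inventory.** For substitutes, the exponent for evaluation is $\Theta(\sqrt{k(s+\log 1/\varepsilon)})$. For a selling season with fixed stock and single-unit purchases, the exponent is at most of order the square root of the horizon, even when demand is arbitrarily correlated over time.

## 2 Related Literature

Loss functions for pricing one product from logged purchases are studied by Biggs, Gao and Sun (2021), Biggs (2022), and Elmachtoub, Gupta and Zhao (2023). For several products, polynomial sample bounds are available when valuations are observed (Morgenstern and Roughgarden 2016), when a unit-demand buyer has independent values (Teng and Wang 2025), or under a logit model (Zhang et al. 2026). Chen et al. (2021) price from transaction data by optimizing against the worst valuations consistent with past choices.

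The closest result is that of Chierichetti et al. (2024). For customers who choose one item out of $k$, they show that exact choice probabilities on slates of size $\Theta(\sqrt k)$ are necessary and sufficient to approximate those on all slates. The square root in our case $s=1$ is the same phenomenon. Their lower bound concerns learners who see only small slates, and their model has no baskets or complements.

The exponent $s/(s+1)$ also appears in upper bounds on the quantum query complexity and approximate degree of functions with certificates of size $s$ (Ambainis 2007, Childs and Eisenberg 2005, Sherstov 2018). Those polynomials do not directly give estimators here. They may use any function of a few variables, whereas a log reveals one basket per customer.

We borrow several ideas. Cortez, Eichhorn and Yu (2022) extrapolate from low treatment probabilities to full treatment, assuming that outcomes are low-degree polynomials. Revenue need not have low degree. Approximate inversion of a noisy channel by complex analysis is used in population recovery (Moitra and Saks 2013, Polyanskiy, Suresh and Wu 2017). Our decomposition of revenue follows the analysis of random sampling by Clarkson and Shor (1989) and Gärtner et al. (2008). The lower bound uses Blaschke products in the manner of Newman (1976), and hides a hard instance on a random set of coordinates, as in the pattern matrix method (Sherstov 2011).

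We have not found the structural lemma in the literature. Its nearest relatives are the clique density inequalities of Moon and Moser (1962) and de Caen (1983), and the monotonicity theorem of Friedgut, Kahn and Shikhelman (2015) for families with small minimal sets. These are first- or second-order statements, and we need control at all orders.

## 3 Problem Formulation

### 3.1 Baskets, Observational Data, and Assumptions

Product $j\in[k]$ has a ladder of at most $m$ prices in $(0,1]$, where $m\ge2$. Its highest price $\bar p_j$ is the *regular price*, and the others are *markdowns*. For a price vector $p$, let $M(p)=\{j:p_j<\bar p_j\}$ and $p(B)=\sum_{j\in B}p_j$. Logarithms are natural unless a base is shown.

A customer has features $X$ and a valuation $V$. The valuation assigns a number $V(B)\in[0,1]$ to each basket $B\subseteq[k]$ with $|B|\le s$, and $V(\emptyset)=0$. The joint distribution of $(X,V)$ is arbitrary.

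**Definition 1** (Purchase outcomes). At prices $p$, the customer buys the basket $Y(p)$ that maximizes $V(B)-p(B)$, with ties broken by a fixed order. The revenue is $R(p)=p(Y(p))\in[0,1]$.

We observe $n$ independent copies of $(X,P,Y)$, where $P$ is drawn from a known logging policy $\pi_0(\cdot|X)$ and $Y=Y(P)$.

**Assumption 1** (Ignorability). $P$ is independent of $V$ given $X$.

The revenue of a policy $\pi$ is $\mathrm{Rev}(\pi)=\mathbb E\sum_p\pi(p|X)R(p)$. Our loss function uses only the following properties of customer behavior.

**Definition 2.** A map $p\mapsto Y(p)\subseteq[k]$ is a *$(b,c)$-response* if the following hold.

- **(R1)** If $p'\ge p$ and $p'_j=p_j$ for all $j\in Y(p)$, then $Y(p')=Y(p)$.
- **(R2)** $|Y(p)|\le b$ and $R(p)\le1$ for all $p$.
- **(R3)** Suppose prices are cut from $p$ to $p'\le p$, and $Y(p')$ contains a product whose price was cut. Then there is a set $J$ of at most $c$ of the cut products such that making only the cuts in $J$ sells a product in $J$.

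Every customer in Definition 1 has an $(s,s)$-response. Property (R1) holds because the chosen basket keeps its price and no other basket becomes cheaper. Property (R3) follows from (R1) by taking $J$ to be the cut products in $Y(p')$. Other values of $(b,c)$ arise in Section 6.

### 3.2 Sample Complexity

We define sample complexity without features, which makes the lower bound stronger. Theorem 2 gives the upper bound with features.

**Definition 3.** The number $n_{\rm eval}$ is the least $n$ such that every system of ladders admits a logging policy and an estimator with the following property. For every distribution of $V$ and every price vector $p$, the estimate is within $\varepsilon$ of $\mathbb E R(p)$ with probability at least $2/3$. The number $n_{\rm opt}$ is defined in the same way for finding a price vector whose expected revenue is within $\varepsilon$ of the best.

**Theorem 1.** *There are absolute constants $C_1,C_2,k_0>0$ with the following property. Let $k\ge k_0$, $m\ge2$, $1\le s\le k$ and $e^{-k}\le\varepsilon\le2^{-11}$. Put $L=\log(1/\varepsilon)$ and $\Gamma=k^{s/(s+1)}L^{1/(s+1)}$. Then*
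$$m^{C_1\Gamma}\le n_{\rm eval}\le m^{C_2\Gamma}\qquad\text{and}\qquad m^{C_1\Gamma}\le n_{\rm opt}\le m^{C_2\Gamma}.$$

Section 4 establishes the upper bounds and Section 5 the lower bounds.

### 3.3 Unbiased Losses and Randomized Trials

A loss $\ell(P,Y)$ is *unbiased for $p$* if $\mathbb E\,\ell(P,Y)=-\mathbb E R(p)$ for every distribution of $V$. IPS, DR and all losses obtained by exactly inverting the label corruption are of this kind.

**Proposition 1.** *Let $k\ge2$ and $s=1$. There are ladders for which the following hold.*

1. *For every logging policy, there are a price vector $p$ and a distribution of $V$ under which every loss that is unbiased for $p$ has variance at least $(m^{k-1}-1)/64-1$.*
2. *If logged prices are uniformly random, any estimator needs $m^{k-1}/3$ observations to achieve accuracy $\varepsilon<1/4$.*

Appendix F contains the proof. The first part applies even to the minimum variance loss computed from the true demand. To reach the rate in Theorem 1, we must therefore accept some bias and log prices unevenly.

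## 4 Extrapolation Estimator

### 4.1 Connection between Sparse Markdowns and the Target Prices

Fix a target vector $p$ and a $(b,c)$-response. For $T\subseteq[k]$, let $p^T$ equal $p$ on $T$ and $\bar p$ elsewhere. A *$u$-random* set contains each element independently with probability $u$. Let $\nu_{p,u}$ be the law of $p^T$ for a $u$-random $T$, and let
$$g(u)=\mathbb E\,R(p^T).$$
We want $g(1)=R(p)$. When $u$ is small, $p^T$ has about $ku$ markdowns at most, so one logging policy can cover these vectors for all targets at once. However, $g$ is a polynomial whose degree can be as large as $k$, so ordinary interpolation is too costly. The next lemma supplies the missing structure.

**Lemma 1.** *Let $\mathcal H$ be a family of subsets of a finite set, each of size at most $c$. Let $h_{\mathcal H}(u)$ be the probability that a $u$-random subset contains no member of $\mathcal H$. Then there are $\alpha_0,\alpha_1,\ldots\ge0$ such that*
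$$h_{\mathcal H}(u)=\sum_{i\ge0}\alpha_i(1-u^c)^i\qquad\text{for }0<u\le1 .$$

Appendix A contains the proof. Think of $\mathcal H$ as the combinations of markdowns that would make a customer switch baskets. However these combinations overlap, the probability that she does not switch is the same as if there were a random number of disjoint ones.

**Example 1.** A customer switches if any two of three products are marked down. With $z=1-u^2$,
$$h_{\mathcal H}(u)=1-3u^2+2u^3=\tfrac34z^2+\tfrac18z^3+\tfrac3{64}z^4+\cdots.$$

Positivity of the coefficients controls $g$ at complex arguments, and Cauchy's formula then gives an extrapolation rule. Let $\beta=\lceil b/c\rceil$. For $\tau\ge1$, an integer $N\ge1$ and $t\in[N]$, define
$$\zeta_t=\tau\Big(1+\frac tN\Big),\qquad y_t=\zeta_t+\frac34,\qquad u_t=y_t^{-1/c},$$
$$w_t=\frac{2\zeta_t}{(\zeta_t-\frac14)\,y_t^{\beta+1}}\ \prod_{l=1}^N\frac{\zeta_l-\frac14}{\zeta_l+\frac14}\ \prod_{l\ne t}\frac{\zeta_l+\zeta_t}{\zeta_l-\zeta_t}.$$

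**Lemma 2.** *For every $(b,c)$-response and every target $p$,*
$$\Big|R(p)-\sum_{t=1}^Nw_t\,g(u_t)\Big|\le2\cdot4^\beta e^{-N/(4\tau)}\qquad\text{and}\qquad\sum_{t=1}^N|w_t|\le22^N .$$

Appendix B contains the proof. The weights depend on neither the customer nor the target.

### 4.2 Loss Estimation with Observed Data

A larger $\tau$ requires fewer markdowns but larger weights. For $0<\varepsilon<1$, we balance the two by setting
$$L_0=\log\frac{4^{\beta+2}}{\varepsilon},\qquad \tau=\max\Big\{1,\Big(\frac k{L_0}\Big)^{c/(c+1)}\Big\},\qquad N=\lceil4\tau L_0\rceil,\qquad q=\tau^{-1/c}.$$
Then
$$kq\le\tau L_0\le \frac N4\qquad\text{and}\qquad N=O\big(k^{c/(c+1)}L_0^{1/(c+1)}+L_0\big).\tag{1}$$

The *promotion policy* $\rho$ marks down each product independently with probability $q/2$, to a uniformly chosen markdown price. A product with a single price keeps that price.

**Assumption 2** (Sparse overlap). For some $\gamma>0$, $\pi_0(p|X)\ge\gamma\rho(p)$ whenever $|M(p)|\le3N$.

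**Definition 4** (Extrapolation loss).
$$\ell(\pi,X,P,Y)=-P(Y)\,\frac{\mathbf 1\{|M(P)|\le3N\}}{\pi_0(P|X)}\sum_p\pi(p|X)\sum_{t=1}^Nw_t\,\nu_{p,u_t}(P).$$

Here $P(Y)=\sum_{j\in Y}P_j$ is the observed revenue. Each $\nu_{p,u}$ is a product measure. Once the weights are known, the loss of a deterministic policy therefore takes $O(Nk)$ arithmetic operations.

**Lemma 3.** *Under Assumptions 1 and 2, if every customer has a $(b,c)$-response, then for every policy $\pi$,*
$$\Big|\mathbb E[\ell\mid X,V]+\sum_p\pi(p|X)R(p)\Big|\le\frac\varepsilon4\qquad\text{and}\qquad|\ell|\le\frac{m^{11N}}\gamma .$$

Appendix C contains the proof. The bias bound holds customer by customer, so no smoothness in $X$ is needed.

### 4.3 Generalization Bounds

Let $\hat\ell(\pi)$ be the average loss over the sample.

**Theorem 2.** *Under the conditions of Lemma 3, let $\Pi$ be a finite class of policies, let $0<\eta<1$, and suppose*
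$$n\ge\frac{32\,m^{22N}}{\gamma^2\varepsilon^2}\log\frac{2|\Pi|}\eta .$$
*With probability at least $1-\eta$, every $\pi\in\Pi$ satisfies $|\hat\ell(\pi)+\mathrm{Rev}(\pi)|\le\varepsilon/2$. On this event, a minimizer of $\hat\ell$ has revenue within $\varepsilon$ of the best in $\Pi$.*

*Proof.* By Hoeffding's inequality and a union bound, every $\hat\ell(\pi)$ is within $\varepsilon/4$ of its mean with probability at least $1-\eta$. Lemma 3 bounds the bias by $\varepsilon/4$. ∎

For the upper bounds in Theorem 1, take $b=c=s$ and $\pi_0=\rho$, and let $\Pi$ consist of all price vectors. Then $\beta=\gamma=1$ and $\log|\Pi|\le k\log m$. Since $\Gamma\ge\max\{\sqrt k,L\}$, equation (1) gives $N=O(\Gamma)$, and the other factors in the sample size are also $m^{O(\Gamma)}$.

## 5 Lower Bound for Every Logging Policy

We construct two markets that call for different prices but almost always produce the same log.

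**Ladders.** Product $k$ has the single price $1/2$. The other products are called *ordinary*. Each has regular price $1/(2s)$ and $m-1$ markdown prices in $[(1/4-\varepsilon)/s,\ 1/(4s)]$. We choose these generically, so that no positive difference between two prices of one product equals such a difference for another product.

Fix a vector $p^*$, to be chosen below, and let $S=M(p^*)$. For a price vector $P$, define the *undercut* and *matched* products
$$U=\{j:P_j<p_j^*\},\qquad I=\{j\in S:P_j=p^*_j\}.$$
Given an integer $D$, call $P$ *revealing* if $|U|<s$ and $|I|>D$.

**Lemma 4.** *For every logging policy there is a $p^*$ with $|S|\ge(k-1)/2$ for which the logged vector is revealing with probability at most $2^sm^{-D/2}$.*

**Customers.** Let $\Lambda=\binom{|S|}s$. A *switcher* with intensity $\lambda\ge0$ *likes* each $s$-subset of $S$ independently with probability $1-e^{-\lambda/\Lambda}$. Her valuation is
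$$V(B)=\begin{cases}p^*(B)+\delta\xi_B&\text{if }B\text{ is liked},\\ p^*(B)-\delta|B|&\text{for other baskets of ordinary products},\\ 1/2+\delta&\text{if }B=\{k\},\\0&\text{otherwise}.\end{cases}$$
The $\xi_B$ are independent and uniform on $(1,2)$. We take $\delta>0$ so small that values lie in $[0,1]$ and the $\delta$-terms only break ties in the surplus.

A switcher maximizes $p^*(B)-P(B)$ first and the $\delta$-term second. Her purchase is therefore as follows.

- If $|U|\ge s$, she buys the $s$ most undercut products, whatever she likes. These are unique because the ladders are generic.
- If $|U|<s$, call an $s$-subset $B$ of $S$ a *candidate* if $U\subseteq B\subseteq U\cup I$. There are $\binom{|I|}{s-|U|}$ candidates if $U\subseteq S$, and none otherwise. If she likes some candidate, she buys a candidate, which is uniformly distributed by symmetry. Otherwise she buys $U$ if $U\ne\emptyset$, and $\{k\}$ if $U=\emptyset$.

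Now let $\lambda$ be random, with Laplace transform $\varphi(z)=\mathbb Ee^{-\lambda z}$. The law of the purchase depends on the law of $\lambda$ only through
$$\varphi\big(\text{number of candidates}/\Lambda\big).\tag{2}$$
Non-revealing prices thus probe $\varphi$ only at a few points near zero, while the revenue at $p^*$ depends on $\varphi(1)$.

**Lemma 5.** *Let finitely many numbers $a_i\in(0,1/2]$ have sum $A$. There are two probability distributions on $[0,\infty)$ whose Laplace transforms satisfy $\varphi_+(a_i)=\varphi_-(a_i)$ for all $i$, and*
$$\varphi_+(1)-\varphi_-(1)\ge e^{-4A}/8 .$$

Appendix D proves Lemmas 4 and 5. The points probed by non-revealing prices have sum at most $D\,(O(D/k))^s$, which is a small multiple of $L$ when $D$ is a small multiple of $\Gamma$. This is the source of the exponent. Appendix E completes the proof of Theorem 1, adding a second kind of customer so that the two markets share no near-optimal price vector.

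## 6 Substitutes and Limited Inventory

### 6.1 Substitutes

A customer treats products as *substitutes* if a product in her basket stays there when the prices of other products rise. This is the condition of Kelso and Crawford (1982), applied on the ladders. It gives (R3) with $c=1$.

**Theorem 3.** *In the parameter range of Theorem 1, with $k_0$ large enough, suppose all customers treat products as substitutes. Then*
$$n_{\rm eval}=m^{\Theta(\sqrt{k(s+L)})}\qquad\text{and}\qquad n_{\rm opt}\le m^{O(\sqrt{k(s+L)})}.$$

Appendix G contains the proof. With baskets of size $\log k$ and fixed accuracy, the exponent for evaluation is of order $\sqrt{k\log k}$ for substitutes and of order $k$ in general. The main cost of larger baskets therefore comes from complementarity.

### 6.2 Finite Selling Seasons

Consider $d$ products sold over $H$ periods from a total stock of $b$ units. In each period one customer sees the current prices and buys her favorite basket of at most $s$ products that are in stock. The $H$ valuations have an arbitrary joint distribution, so unobserved demand shocks may persist through the season.

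A price vector is now a calendar, fixed at the start of the season, with $k=dH$ entries. One observation is one season, and $Y(p)$ is the set of product-period pairs with a sale. We choose units so that a season's revenue is at most 1.

**Proposition 2.** *A season is a $(b,s)$-response. Hence Theorem 2 applies with*
$$N=O\Big((dH)^{s/(s+1)}\big(\lceil b/s\rceil+L\big)^{1/(s+1)}+\lceil b/s\rceil+L\Big).$$

*Proof.* Suppose we raise only prices at which nothing was sold. By induction on the period, each customer faces the same stock and buys the same basket. This gives (R1), and (R2) is immediate.

For (R3), take the first period in which something sells at a cut price under $p'$. Let $J$ be the at most $s$ cut entries sold in that period. Undoing all other cuts raises no price at which a sale occurred up to and including that period. By the same induction, the entries in $J$ still sell. ∎

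For a single unit, such as one night in a rental property, the exponent is $O(\sqrt{HL}+L)$.

## 7 Conclusion and Future Work

We have determined, up to constants in the exponent, how many logged purchases are needed to price many products without a demand model. For one product, exact inversion of the label corruption works well. For many products its variance is exponential in $k$, and the optimal rate is attained by approximate inversion from sparse promotions.

The optimal rate is still superpolynomial, and our constants are large. The estimator should be read as establishing what is possible, and we make no claim about its performance at practical sample sizes. It also relies on the bound on basket size holding for every customer. The lower bound shows that a polynomial guarantee from logged data needs further assumptions.

Three questions remain open. The first is whether adaptive experiments lower the exponent for optimization when products are complements. The second is whether Proposition 2 is tight. The third is which policy classes allow the loss to be minimized efficiently.

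## References

Ambainis, A. (2007). Quantum walk algorithm for element distinctness. *SIAM J. Comput.* 37.

Biggs, M. (2022). Convex surrogate loss functions for contextual pricing with transaction data. arXiv:2202.10944.

Biggs, M., R. Gao and W. Sun (2021). Loss functions for discrete contextual pricing with observational data. arXiv:2111.09933.

Chen, N., A. Cire, M. Hu and S. Lagzi (2021). Model-free assortment pricing with transaction data. arXiv:2101.02251.

Chierichetti, F., M. Giacchini, R. Kumar, A. Panconesi and A. Tomkins (2024). Tight bounds for learning RUMs from small slates. *NeurIPS*.

Childs, A. and J. Eisenberg (2005). Quantum algorithms for subset finding. *Quantum Inf. Comput.* 5.

Clarkson, K. and P. Shor (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4.

Cortez, M., M. Eichhorn and C. L. Yu (2022). Staggered rollout designs enable causal inference under interference without network knowledge. arXiv:2205.14552.

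de Caen, D. (1983). Extension of a theorem of Moon and Moser on complete subgraphs. *Ars Combin.* 16.

Elmachtoub, A., V. Gupta and Y. Zhao (2023). Balanced off-policy evaluation for personalized pricing. arXiv:2302.12736.

Friedgut, E., J. Kahn and C. Shikhelman (2015). Thresholds and expectation-thresholds of monotone properties with small minterms. *Electron. J. Combin.* 22.

Gärtner, B., J. Matoušek, L. Rüst and P. Škovroň (2008). Violator spaces: structure and algorithms. *Discrete Appl. Math.* 156.

Kelso, A. and V. Crawford (1982). Job matching, coalition formation, and gross substitutes. *Econometrica* 50.

Moitra, A. and M. Saks (2013). A polynomial time algorithm for lossy population recovery. *FOCS*.

Moon, J. and L. Moser (1962). On a problem of Turán. *Magyar Tud. Akad. Mat. Kutató Int. Közl.* 7.

Morgenstern, J. and T. Roughgarden (2016). Learning simple auctions. *COLT*.

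Newman, D. (1976). Derivative bounds for Müntz polynomials. *J. Approx. Theory* 18.

Paturi, R. (1992). On the degree of polynomials that approximate symmetric Boolean functions. *STOC*.

Polyanskiy, Y., A. T. Suresh and Y. Wu (2017). Sample complexity of population recovery. *COLT*.

Sherstov, A. (2011). The pattern matrix method. *SIAM J. Comput.* 40.

Sherstov, A. (2018). Algorithmic polynomials. arXiv:1801.04607.

Teng, Y. and Y. Wang (2025). Learning optimal posted prices for a unit-demand buyer. arXiv:2506.02284.

Zhang, Y., Y. Han, H. Shan, J. Blanchet and Z. Zhou (2026). Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.

## Appendix A: Proof of Lemma 1

Let $\Omega$ be the ground set, and put $f_{\mathcal H}(z)=h_{\mathcal H}((1-z)^{1/c})$. Since $h_{\mathcal H}$ is a polynomial, $f_{\mathcal H}$ is analytic for $|z|<1$. We show by induction on $|\Omega|$ that its Taylor coefficients are nonnegative. If $\mathcal H$ is empty then $f_{\mathcal H}=1$, and if $\emptyset\in\mathcal H$ then $f_{\mathcal H}=0$. These cases cover $\Omega=\emptyset$.

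Otherwise, give each element its own inclusion probability and differentiate. This yields the Margulis–Russo formula
$$-h'_{\mathcal H}(u)=\sum_{v\in\Omega}\mathbb P\big(T\text{ contains no member of }\mathcal H\text{, but }T\cup\{v\}\text{ does}\big),$$
where $T$ is a $u$-random subset of $\Omega\setminus\{v\}$.

Order the members of $\mathcal H$. Split the event for $v$ according to the first member $e\ni v$ with $e\setminus\{v\}\subseteq T$. This inclusion has probability $u^{|e|-1}$. Given the inclusion, the remaining requirement is that $T\setminus e$ contains no member of
$$\mathcal H(v,e)=\{e'\setminus e:\ e'\in\mathcal H,\ v\notin e'\}\ \cup\ \{e'\setminus e:\ e'\in\mathcal H,\ v\in e',\ e'\text{ precedes }e\}.$$
This is a family of sets of size at most $c$ on the smaller ground set $\Omega\setminus e$. Hence
$$-h'_{\mathcal H}(u)=\sum_{e\in\mathcal H}\sum_{v\in e}u^{|e|-1}h_{\mathcal H(v,e)}(u).$$
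By the chain rule,
$$f'_{\mathcal H}(z)=\frac1c\sum_{e\in\mathcal H}\sum_{v\in e}(1-z)^{-(1-|e|/c)}f_{\mathcal H(v,e)}(z).$$
Because $|e|\le c$, each factor $(1-z)^{-(1-|e|/c)}$ has nonnegative Taylor coefficients. So does each $f_{\mathcal H(v,e)}$, by induction. Finally, $f_{\mathcal H}(0)=h_{\mathcal H}(1)\ge0$. ∎

## Appendix B: Proof of Lemma 2

**Step 1: Decomposition.** Let $\sigma(T)=Y(p^T)\cap T\cap M(p)$ be the set of products sold at a markdown under $p^T$. By (R1),
$$\sigma(T)\subseteq T'\subseteq T\quad\Longrightarrow\quad\sigma(T')=\sigma(T)\ \text{ and }\ R(p^{T'})=R(p^T).\tag{3}$$
Thus $\sigma(T)$ always lies in $\mathcal E=\{E:\sigma(E)=E\}$. Every $E\in\mathcal E$ has $|E|\le b$. For $E\in\mathcal E$, define
$$\mathcal H_E=\{J\subseteq[k]\setminus E:\ |J|\le c,\ \sigma(E\cup J)\ne E\}.$$

We claim that $\sigma(T)=E$ if and only if $E\subseteq T$ and $T\setminus E$ contains no member of $\mathcal H_E$. The forward direction follows from (3).

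For the converse, suppose $E\subseteq T$ and $\sigma(T)\ne E$. If $\sigma(T)\subseteq E$, then (3) would give $\sigma(T)=\sigma(E)=E$. So $Y(p^T)$ contains a product whose price is cut in passing from $p^E$ to $p^T$. By (R3), some $J\subseteq T\setminus E$ with $|J|\le c$ has $\sigma(E\cup J)\cap J\ne\emptyset$. This $J$ belongs to $\mathcal H_E$, which proves the claim.

It follows that
$$g(u)=\sum_{E\in\mathcal E}R(p^E)\,u^{|E|}h_{\mathcal H_E}(u),\qquad 1=\sum_{E\in\mathcal E}u^{|E|}h_{\mathcal H_E}(u).\tag{4}$$

**Step 2: A bound in a half-plane.** For $\operatorname{Re}y>1/2$, put $x=1/y$. Then
$$1-|1-x|^2=|x|^2(2\operatorname{Re}y-1)>0 .$$
Therefore $G(y)=g(y^{-1/c})$, with the principal branch, is analytic in this half-plane and equals
$$\sum_{E\in\mathcal E}R(p^E)\,x^{|E|/c}f_{\mathcal H_E}(1-x).$$

Let $x_0=1-|1-x|$, so that $0<x_0\le\min\{1,|x|\}$. Lemma 1 gives
$$|f_{\mathcal H_E}(1-x)|\le f_{\mathcal H_E}(|1-x|)=h_{\mathcal H_E}(x_0^{1/c}).$$
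Using $|E|/c\le\beta$ and the second identity in (4) at $u=x_0^{1/c}$, we get
$$|G(y)|\le\Big(\frac{|x|}{x_0}\Big)^\beta\sum_{E\in\mathcal E}x_0^{|E|/c}h_{\mathcal H_E}(x_0^{1/c})=\Big(\frac{|x|}{x_0}\Big)^\beta .$$
If $\operatorname{Re}y\ge3/4$, then $x_0\ge(1-|1-x|^2)/2\ge|x|^2/4$. Hence
$$|G(y)|\le(4|y|)^\beta\qquad\text{for }\operatorname{Re}y\ge3/4.\tag{5}$$

**Step 3: Residues.** Write $\zeta=y-3/4$, and define
$$Q(y)=\prod_{t=1}^N\frac{\zeta_t-\zeta}{\zeta_t+\zeta},\qquad\Phi(y)=\frac{Q(1)\,G(y)}{y^{\beta+1}(y-1)\,Q(y)}.$$
We have $|Q|=1$ on the line $\operatorname{Re}y=3/4$, and $|Q|\to1$ at infinity. By (5), $\Phi(y)=O(|y|^{-2})$ to the right of this line.

In that region, $\Phi$ has at most simple poles, at $1,y_1,\dots,y_N$. The residue at $1$ is $g(1)=R(p)$. Since
$$Q'(y_t)=-\frac1{2\zeta_t}\prod_{l\ne t}\frac{\zeta_l-\zeta_t}{\zeta_l+\zeta_t},$$
the residue at $y_t$ is $-w_tg(u_t)$.

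On the line $y=3/4+i\omega$ we have $|y|\,|y-1|\ge\omega^2+1/16$. The residue theorem gives
$$\Big|R(p)-\sum_tw_tg(u_t)\Big|\le\frac{4^\beta Q(1)}{2\pi}\int_{-\infty}^\infty\frac{d\omega}{\omega^2+1/16}=2\cdot4^\beta Q(1).$$
Using $(1-a)/(1+a)\le e^{-2a}$ with $a=1/(4\zeta_t)\ge1/(8\tau)$, we obtain $Q(1)\le e^{-N/(4\tau)}$.

**Step 4: Size of the weights.** We have $2\zeta_t/(\zeta_t-1/4)\le8/3$ and $(\zeta_l+\zeta_t)/|\zeta_l-\zeta_t|\le4N/|l-t|$. The other factors of $w_t$ are at most 1. Thus
$$\sum_t|w_t|\le\frac83\sum_{t=1}^N\frac{(4N)^{N-1}}{(t-1)!\,(N-t)!}=\frac{8^NN^N}{3\,N!}\le(8e)^N\le22^N.\qquad∎$$

## Appendix C: Proof of Lemma 3

Fix $X$ and $V$, and let $T_t$ be a $u_t$-random set. By Assumptions 1 and 2,
$$\mathbb E[\ell\mid X,V]=-\sum_p\pi(p|X)\sum_tw_t\,\mathbb E\big[R(p^{T_t})\,\mathbf 1\{|M(p^{T_t})|\le3N\}\big].$$
We have $|M(p^{T_t})|\le|T_t|$ and $u_t\le q$. By (1),
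$$\mathbb P(|T_t|\ge3N)\le\binom k{3N}q^{3N}\le\Big(\frac{ekq}{3N}\Big)^{3N}\le\Big(\frac e{12}\Big)^{3N}.$$
Dropping the indicator therefore changes the expectation by at most
$$22^N(e/12)^{3N}\le e^{-N}\le e^{-L_0}\le\varepsilon/8 .$$
By Lemma 2, the remaining error is at most $2\cdot4^\beta e^{-L_0}=\varepsilon/8$.

For the range, note that
$$\nu_{p,u_t}(P)\le q^{|M(P)|},\qquad\rho(P)\ge\Big(\frac q{2m}\Big)^{|M(P)|}\Big(1-\frac q2\Big)^k\ge\Big(\frac q{2m}\Big)^{|M(P)|}e^{-kq}.$$
Hence $\gamma|\ell|\le22^N(2m)^{3N}e^{N/4}\le2^{8N}m^{3N}\le m^{11N}$. ∎

## Appendix D: Proofs of Lemmas 4 and 5

*Proof of Lemma 4.* Choose the ordinary coordinates of $p^*$ independently. Each is the regular price with probability $1/2$, and otherwise a uniformly random markdown. Fix $P$, and let $x=(m+1)/2\ge\sqrt m$.

A product at its regular price in $P$ belongs to neither $U$ nor $I$. A product marked down in $P$ belongs to $U$ with probability at least $1/2$, and to $I$ with probability $1/(2(m-1))$. For such a product $j$,
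$$\mathbb E\big[2^{-\mathbf 1\{j\in U\}}x^{\mathbf 1\{j\in I\}}\big]\le1-\frac14+\frac{x-1}{2(m-1)}=1 .$$
By independence, $\mathbb E[2^{-|U|}x^{|I|}]\le1$. Markov's inequality shows that $P$ is revealing with probability at most $2^{s-1}m^{-D/2}$.

The event $|S|\ge(k-1)/2$ has probability at least $1/2$, so conditioning on it at most doubles this bound. Averaging over $P\sim\pi_0$ gives the required $p^*$. ∎

*Proof of Lemma 5.* Define
$$\psi(z)=\frac{z^2}{(1+z)^3}\prod_i\frac{z-a_i}{z+a_i}.$$
This rational function has real coefficients and negative poles, and it vanishes at infinity. It is therefore the Laplace transform of a real, exponentially decaying function $f$ on $[0,\infty)$.

On the imaginary axis $z=i\omega$, the product has modulus 1, and its derivative has modulus
$$\sum_i\frac{2a_i}{\omega^2+a_i^2}\le\frac{2A}{\omega^2}.$$
The prefactor has derivative $z(2-z)/(1+z)^4$. Consequently,
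$$|\psi(i\omega)|\le\frac1{\sqrt{1+\omega^2}},\qquad|\psi'(i\omega)|\le\frac{2+2A}{\sqrt{1+\omega^2}}.$$
Plancherel's identity gives
$$\int_0^\infty(1+\lambda^2)f(\lambda)^2\,d\lambda=\frac1{2\pi}\int_{-\infty}^\infty\big(|\psi|^2+|\psi'|^2\big)\,d\omega\le\frac52(1+A)^2.$$
By Cauchy–Schwarz, $\|f\|_1^2\le\frac{5\pi}4(1+A)^2$, so $\|f\|_1\le2(1+A)$.

Since $\int f=\psi(0)=0$, the positive and negative parts of $f$ have the same mass $Z\le1+A$. Normalize them to probability densities. Their Laplace transforms satisfy $\varphi_+-\varphi_-=\psi/Z$, which vanishes at every $a_i$.

Finally, $(1-a)/(1+a)\ge e^{-3a}$ on $[0,1/2]$. Hence
$$\frac{\psi(1)}Z\ge\frac{e^{-3A}}{8(1+A)}\ge\frac{e^{-4A}}8 .\qquad∎$$

## Appendix E: Proof of the Lower Bounds in Theorem 1

**Step 1: Parameters.** Since $1\le L\le k$, we have $\sqrt k\le\Gamma\le k$. We may assume $s\le\log_2k$. Indeed, basket size $\lfloor\log_2k\rfloor$ already gives $\Gamma\ge k/2$, and a customer who assigns value zero to larger baskets never buys them.

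Let $D=\lfloor\Gamma/12\rfloor$. For large $k_0$, we have $D\ge\max\{8s,16\}$. Given a logging policy, take $p^*$ from Lemma 4. Then $|S|\ge k/3$, and a logged vector is revealing with probability at most $m^{-3D/8}$.

Apply Lemma 5 to the numbers $\binom ti/\Lambda$ with $1\le i\le s$ and $i\le t\le D$. For each $t\le D$, Vandermonde's identity gives
$$\frac1\Lambda\sum_{i=1}^s\binom ti\le\frac1\Lambda\binom{D+s}s\le\Big(\frac{D+s}{|S|}\Big)^s\le\Big(\frac\Gamma{2k}\Big)^s\le\frac12 .$$
Summing over $t$, we obtain $A\le\frac\Gamma{12}\big(\frac\Gamma{2k}\big)^s\le L/24$. Since $\varepsilon\le2^{-11}$,
$$\Delta:=\varphi_+(1)-\varphi_-(1)\ge\varepsilon^{1/6}/8\ge64\varepsilon .$$

**Step 2: Two markets.** A *bargain hunter* picks a uniformly random $s$-subset $B$ of $S$. She values it at $p^*(B)+\delta$ and values every other basket at zero.

Let $\bar\varphi=(\varphi_++\varphi_-)/2$ and $\theta=1/(2-\bar\varphi(1))\in[1/2,1]$. In market $\pm$, a customer is a switcher with probability $\theta$, and her intensity has Laplace transform $\varphi_\pm$. Otherwise she is a bargain hunter.

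At a non-revealing vector, either $|U|\ge s$, or the number of candidates is zero or one of the numbers $\binom ti$ above. By (2), the purchase then has the same law in both markets. The two laws of a log of $n$ observations are therefore within total variation distance
$$n\,m^{-3D/8}.\tag{6}$$

**Step 3: Different revenues.** Let $r\in[1/4-\varepsilon,1/4]$ be the average of $p^*(B)$ over the $s$-subsets $B$ of $S$. At $p^*$, every such subset is a candidate, so
$$\mathrm{Rev}_\pm(p^*)=r+\theta\,\varphi_\pm(1)\big(\tfrac12-r\big).\tag{7}$$
The two revenues differ by at least $\theta\Delta/4\ge8\varepsilon$.

**Step 4: Different optimal prices.** We claim that every price vector $P$ satisfies
$$\mathrm{Rev}_+(P)+\mathrm{Rev}_-(P)\le\theta.\tag{8}$$

If $U\ne\emptyset$, a switcher buys only marked-down ordinary products and pays at most $1/4$. A bargain hunter never pays more than $1/4$. The sum is then at most $1/2\le\theta$.

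If $U=\emptyset$, put $z=\binom{|I|}s/\Lambda\in[0,1]$. A switcher pays $1/2$ with probability $\varphi_\pm(z)$, and at most $1/4$ otherwise. A bargain hunter buys with probability $z$. The sum is thus at most
$$\tfrac12\big[\theta(1+\bar\varphi(z))+(1-\theta)z\big].$$
This function is convex in $z$. It equals $\theta$ at $z=0$, and also at $z=1$ by the choice of $\theta$. This proves (8).

On the other hand, $\mathrm{Rev}_-(\bar p)=\theta/2$, and (7) gives
$$\mathrm{Rev}_+(p^*)\ge\frac{1+\theta\varphi_+(1)}4-\varepsilon=\frac\theta2+\frac{\theta\Delta}8-\varepsilon\ge\frac\theta2+3\varepsilon .$$
By (8), the revenue shortfalls of any $P$ in the two markets add up to at least $3\varepsilon$. No price vector is $\varepsilon$-optimal in both.

**Step 5: Conclusion.** By Steps 3 and 4, a successful evaluation or optimization procedure identifies the market with probability at least $2/3$. The distance in (6) must then be at least $1/3$. Hence $n\ge m^{3D/8}/3\ge m^{D/4}$. ∎

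## Appendix F: Proof of Proposition 1

Use the ladders of Section 5 with $s=1$ and markdown prices in $[1/8,1/4]$.

*Part 1.* Choose $p^*\ne\bar p$ with $\pi_0(p^*)\le1/(m^{k-1}-1)$, and let $K=|S|\ge1$. Consider switchers who dislike each product in $S$ with probability $x\in(0,1]$.

If $P\ne p^*$, then $U\ne\emptyset$ or $|I|<K$. In either case, the purchase probabilities are polynomials in $x$ of degree less than $K$. At $P=p^*$, the customer buys product $k$ with probability $x^K$, and otherwise a uniformly random product in $S$. The expected revenue at $p^*$ is $r+x^K(1/2-r)$, where $r\le1/4$ is the average price on $S$.

Let $\ell$ be unbiased for $p^*$. Put $\ell_0=\ell(p^*,\{k\})$, and let $\ell_1$ be the average of $\ell(p^*,\{j\})$ over $j\in S$. Comparing coefficients of $x^K$ gives
$$\pi_0(p^*)\,|\ell_0-\ell_1|=\tfrac12-r\ge\tfrac14 .$$
In particular, no unbiased loss exists if $\pi_0(p^*)=0$. Otherwise, when $x^K=1/2$,
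$$\mathbb E\,\ell^2\ge\pi_0(p^*)\,\frac{\ell_0^2+\ell_1^2}2\ge\pi_0(p^*)\,\frac{(\ell_0-\ell_1)^2}4\ge\frac1{64\,\pi_0(p^*)}.$$
Since $|\mathbb E\,\ell|\le1$, the variance bound follows.

*Part 2.* Let $V(\{j\})=\bar p_j-\delta$ for ordinary $j$, and $V(\{k\})=1/2\pm\delta$. These two customers yield revenues $1/2$ and $0$ at $\bar p$. At every other price vector, both buy the product with the largest markdown. Uniform logging shows $\bar p$ with probability $m^{-(k-1)}$, so distinguishing the two customers requires $n\ge m^{k-1}/3$. ∎

## Appendix G: Proof of Theorem 3

For the upper bounds, apply Theorem 2 with $b=s$ and $c=1$. Then $L_0=O(s+L)$, and (1) gives $N=O(\sqrt{k(s+L)})$.

Unit-demand customers treat products as substitutes, so Theorem 1 with $s=1$ gives $n_{\rm eval}\ge m^{\Omega(\sqrt{kL})}$. It remains to prove $n_{\rm eval}\ge m^{\Omega(\sqrt{ks})}$. By decreasing $s$, we may assume that $s$ is at most a small constant times $k$. This changes $\sqrt{ks}$ by at most a constant factor.

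We use the following theorem of Paturi (1992). For $1\le s\le K/2$, every real polynomial that is within $1/3$ of $\mathbf 1\{x_1+\dots+x_K<s\}$ on $\{0,1\}^K$ has degree $\Omega(\sqrt{sK})$.

Use the ladders of Section 5. Let $D=\lfloor\kappa\sqrt{ks}\rfloor$ for a small absolute constant $\kappa$, and take $p^*$ from Lemma 4. For each $W\subseteq S$, define a customer whose valuation is additive on baskets of size at most $s$. Her item values are:

- $p_j^*+(1+j/k)\delta$ for $j\in W$;
- $p^*_j-\delta$ for the other ordinary products;
- $1/2+\delta$ for product $k$.

Positive item surpluses are distinct, and she buys the products with the largest ones, up to $s$ of them. She therefore treats products as substitutes. If $|U|\ge s$, her purchase does not depend on $W$. Otherwise it depends on $W$ only through $W\cap I$.

Let $F(W)\in[0,1]$ be her payment at $p^*$. Then $F(W)\ge1/2$ if $|W|<s$, and $F(W)\le1/4$ otherwise. A polynomial within $1/16$ of $F$, composed with a fixed univariate polynomial, would be within $1/3$ of $\mathbf 1\{|W|<s\}$. By Paturi's theorem, for small $\kappa$ no polynomial of degree at most $D$ is within $1/16$ of $F$.

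Linear programming duality now gives a signed measure on the subsets of $S$ that has $\ell_1$-norm 1, annihilates all polynomials of degree at most $D$, and integrates $F$ to more than $1/16$. Twice its positive part and twice its negative part are probability distributions of $W$. They have the same marginals on every set of at most $D$ products, and their expected revenues at $p^*$ differ by more than $1/8>2\varepsilon$.

These two markets have the same purchase law at every non-revealing vector. Choosing the bound on $s/k$ small enough and $k_0$ large enough ensures $D\ge\max\{8s,16\}$. As in Step 5 of Appendix E, evaluation then requires $n\ge m^{D/4}$. ∎
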